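# On Horn and Core Box Fragments of Multi-Modal Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bresolin, Muñoz-Velasco, and Sciavicco proved that satisfiability of Horn clauses without diamonds is polynomial in the modal logics **K**, **T**, **K4**, and **S4**. They remarked that this extends to several modalities, and asked whether it still holds for universally quantified clauses. In this paper, we determine how far their result extends in both directions. For every fusion of logics among **K**, **T**, **K4**, **S4**, and **S5**, we find the exact complexity of the Horn box fragment and of its binary (core) sub-fragment, with and without universally quantified clauses. Without such clauses, satisfiability is polynomial if there is one modality, if all components are **K**, or if there are two components, each **S4** or **S5**. In every other case it is PSpace-complete, already for binary clauses over one propositional letter. With such clauses, Horn box satisfiability is polynomial for **T**, **K4**, **S4**, **S5**, and the fusions of two logics among **S4** and **S5**. It is PSpace-complete for **K** and for the other fusions of reflexive logics, and ExpTime-complete in the remaining cases.

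## 1. Introduction

Most applications of modal logic need more than one modality: epistemic logic has one for each agent, and a description logic has one for each role. The simplest way to combine modal logics is *fusion*, in which each modality keeps its own axioms and no axiom relates two of them. We consider fusions of **K**, **T**, **K4**, **S4**, and **S5**, and we write $\mathbf K_n,\mathbf T_n,\ldots$ for the fusion of $n$ copies of one logic. For the full language, the number of modalities hardly matters. Satisfiability is PSpace-complete in $\mathbf K_n$, $\mathbf T_n$, and $\mathbf{S4}_n$ for all $n$, and in $\mathbf{S5}_n$ for $n\ge2$ [Lad77, HM92], even with one propositional letter [Hal95].

One may try to lower this complexity by restricting the shape of clauses. A *Horn* clause has at most one unnegated literal, and a *core* clause is a Horn clause with at most two literals. The Horn restriction alone leaves **K**, **T**, **K4**, and **S4** PSpace-complete [CL94, Ngu04]. Bresolin, Muñoz-Velasco, and Sciavicco [BMS18] studied the *box* fragments, whose literals contain no diamonds. By means of a small-model theorem, they showed that the Horn box fragments of these four logics are P-complete, and that the core box fragment of **K** is NLogSpace-complete. Wałęga [Wał19] extended the latter result to **T**, **K4**, and **S4**. Section 3 of [BMS18] states, without proof, that the complexity results carry over to multi-modal languages. Section 2 leaves open whether they hold for *global* clauses, that is, clauses required at every world.

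Several neighbouring languages are known to be hard. Global Horn box clauses over arbitrary frames correspond to the description logic $\mathcal{FL}_0$, where subsumption with general TBoxes is ExpTime-complete [BBL05, Hof05]. With one modality, they resemble Horn clauses of linear temporal logic, which are PSpace-complete [CL93]. Meier and Schneider [MS13] classified TBox satisfiability under restrictions on the Boolean connectives, with unconstrained roles. Achilleos [Ach14] found hard diamond-free fragments of multi-modal logics, using unrestricted disjunction and axioms that relate different modalities. None of these results applies to Horn box formulas of a fusion without global clauses.

In this paper, we prove the classification in Table 1. We call a fusion *branching* if it does not appear in the first three rows.

| Fusion | core, local | Horn, local | core, with global clauses | Horn, with global clauses |
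|---|---|---|---|---|
| **T**, **K4**, **S4**, **S5**, $\mathbf{S4}_2$, $\mathbf{S5}_2$, $\mathbf{S4}\otimes\mathbf{S5}$ | NLogSpace | P | NLogSpace | P |
| **K** | NLogSpace | P | NLogSpace | PSpace |
| $\mathbf K_n$, $n\ge2$ | P | P | ExpTime | ExpTime |
| branching, all modalities reflexive (e.g. $\mathbf T_2$, $\mathbf{S4}_3$, $\mathbf{S5}_3$) | PSpace | PSpace | PSpace | PSpace |
| other branching (e.g. $\mathbf{K4}_2$, $\mathbf K\otimes\mathbf T$) | PSpace | PSpace | ExpTime | ExpTime |

*Table 1. Satisfiability of the box fragments. All entries are completeness results.*

The local entries for **K**, **T**, **K4**, and **S4** are those of [BMS18, Wał19], and the last entries of the second and third rows are essentially those of [CL93] and [BBL05, Hof05]. Our main result is the lower bound in the last two rows, which holds for core formulas with one propositional letter and no global clauses. It shows that the multi-modal extension stated in [BMS18] fails for $\mathbf T_2$, $\mathbf{K4}_2$, and $\mathbf{S4}_3$, unless P = PSpace. The small-model theorem fails unconditionally in every branching fusion.

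The source of hardness is that reflexivity or transitivity lets one sequence of boxes imply exponentially many incomparable ones. The prefix of a clause can then act as a pattern with wildcards. In epistemic terms, Horn box reasoning is tractable for two agents and PSpace-complete for three, and it does not become harder when the clauses are common knowledge.

Section 2 gives the definitions and describes models in terms of words. Sections 3 and 4 contain the lower and the upper bounds, respectively, and Section 5 concludes.

## 2. Syntax and Semantics

Let $A$ be a finite non-empty set of *modalities*, and let each $a\in A$ be assigned a logic $\mathbf L_a$ among **K**, **T**, **K4**, **S4**, and **S5**. A *frame* for the fusion $\mathbf L=\bigotimes_{a\in A}\mathbf L_a$ is a structure $(W,(R_a)_{a\in A})$ in which $R_a$ is, respectively, arbitrary, reflexive, transitive, a preorder, or an equivalence. Models and satisfiability are defined as usual, and $\mathbf L$ is never part of the input. A modality is *reflexive* if its logic is **T**, **S4**, or **S5**, it is *transitive* if its logic is **K4**, **S4**, or **S5**, and it is a *preorder* if it is both.

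For a word $u=a_1\cdots a_k\in A^*$, we write $\Box_u$ for $\Box_{a_1}\cdots\Box_{a_k}$ and $R_u$ for the corresponding composition of relations. The set of $R_u$-successors of $w$ is $R_u(w)$, and $R_\varepsilon$ is the identity. The formula $[U]\psi$ says that $\psi$ holds at every world.

*Positive literals* are given by $\lambda::=\top\mid p\mid\Box_a\lambda$. A *rule* is a formula
$$\lambda_1\wedge\dots\wedge\lambda_k\to\lambda_0\qquad(k\ge0),$$
whose *body* consists of positive literals and whose *head* $\lambda_0$ is a positive literal or $\bot$. It is a *core* rule if it has at most two positive literals. In particular, $\lambda$ and $\neg\lambda$ are core rules. If $C$ is a rule, then $\Box_vC$ is a *local clause* with *prefix* $v$, and $[U]C$ is a *global clause*. A *Horn box formula* is a conjunction of clauses. It is a *core box formula* if all its rules are core, and it is *local* if all its clauses are local. For one modality, the local formulas are those of [BMS18].

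We write $u\sqsubseteq v$ if $u$ can be obtained from $v$ by replacing each occurrence of a modality $a$ with some power $a^j$, where $j=0$ is allowed only if $a$ is reflexive, and $j\ge2$ only if $a$ is transitive. This relation is reflexive, transitive, and compatible with concatenation. If $u\sqsubseteq v$, then $R_u\subseteq R_v$ in every frame for $\mathbf L$. The *reduced form* $\overline u$ of $u$ is obtained by shortening each maximal run of a preorder modality to one letter. Clearly $u\sqsubseteq\overline u\sqsubseteq u$. A word is *reduced* if $u=\overline u$.

Given a Horn box formula $\varphi$, let $\Lambda=\Lambda(\varphi)$ consist of $\top$, $\bot$, and all sub-formulas of its positive literals. A subset of $\Lambda$ is *closed* under a rule if it contains the head whenever it contains the body. A *labelling* for $\varphi$ is a map $t:A^*\to2^\Lambda$ such that, for all $u,v\in A^*$ and $a\in A$:

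- **(L1)** $\top\in t(u)$ and, for each $\Box_a\lambda\in\Lambda$, we have $\Box_a\lambda\in t(u)$ if and only if $\lambda\in t(ua)$;
- **(L2)** if $u\sqsubseteq v$, then $t(u)\supseteq t(v)$;
- **(L3)** $t(u)$ is closed under $C$ if $\varphi$ contains $[U]C$, or contains $\Box_vC$ with $u\sqsubseteq v$;
- **(L4)** $\bot\notin t(\varepsilon)$, and if $\bot\in t(u)$ then $t(u)=t(ua)=\Lambda$.

Notice that $t(u)=t(\overline u)$ by (L2). The next lemma generalizes the pre-linear models of [BMS18] and the functional models of $\mathcal{FL}_0$ (see [Pen15]).

**Lemma 2.1.** *A Horn box formula is satisfiable in $\mathbf L$ if and only if it has a labelling.*

*Proof.* If $\varphi$ holds at a world $w_0$, let $t(u)$ be the set of members of $\Lambda$ that hold throughout $R_u(w_0)$. Conditions (L1)–(L3) follow from the semantics and from the inclusion $R_u\subseteq R_v$ for $u\sqsubseteq v$. Condition (L4) holds because $\bot\in t(u)$ exactly when $R_u(w_0)$ is empty.

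Conversely, let $t$ be a labelling. Let $W$ be the set of reduced words $u$ with $\bot\notin t(u)$, and make $p$ true at $u$ if and only if $p\in t(u)$. Define
$$E_a=\{(u,v)\in W^2: v=\overline{ua}\},\qquad F_a=\{(u,v)\in W^2:v\sqsubseteq ua\},$$
and let $R_a$ be the least relation on $W$ that contains $E_a$ and has the properties required by $\mathbf L_a$. The relation $F_a$ contains $E_a$. It is transitive if $a$ is, since then $uaa\sqsubseteq ua$. If $a$ is reflexive, then $F_a$ is reflexive and contains the converse of $E_a$. Hence $E_a\subseteq R_a\subseteq F_a$ in all five cases.

We show by induction that $\lambda\in\Lambda$ holds at $u\in W$ if and only if $\lambda\in t(u)$. Only boxes need an argument. If $\Box_a\lambda\in t(u)$ and $uR_av$, then $v\sqsubseteq ua$, so $\lambda\in t(ua)\subseteq t(v)$. If $\Box_a\lambda\notin t(u)$, then $\lambda\notin t(\overline{ua})$. By (L4), $\overline{ua}$ belongs to $W$, and it is an $R_a$-successor of $u$ at which $\lambda$ fails.

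Finally, $R_a\subseteq F_a$ implies that every $u\in R_v(\varepsilon)$ satisfies $u\sqsubseteq v$. By (L3), $\varphi$ holds at $\varepsilon$. ∎

The definition of a labelling does not mention symmetry, which gives the following.

**Corollary 2.2.** *The satisfiability of a Horn box formula does not change when a component **S5** is replaced by **S4**.*

## 3. Lower Bounds

In this section, we first prove that local core box formulas are PSpace-hard in every branching fusion (Theorem 3.4) and can require exponentially large models (Corollary 3.5). We then turn to $\mathbf K_n$ and to global clauses.

Let the *weight* $\mathrm{wt}(u)$ be the number of occurrences of reflexive modalities in $\overline u$ minus the number of occurrences of the other modalities in $\overline u$.

**Lemma 3.1.** *If $u\sqsubseteq v$, then $\overline u=\overline v$ or $\mathrm{wt}(u)<\mathrm{wt}(v)$.*

*Proof.* The word $u$ is obtained from $v$ by a sequence of steps, each of which deletes a reflexive letter or doubles a transitive one. Doubling a preorder letter, or deleting one that is adjacent to a copy of itself, does not change the reduced form. Doubling a **K4** letter lowers the weight by one. Any other deletion removes a reflexive letter from the reduced form, and may also merge two runs of a preorder letter, so it lowers the weight by one or two. ∎

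Every branching fusion has distinct modalities as in at least one row of the following table.

| Case | Modalities | $c(0)$ | $c(1)$ | $c(*)$ |
|---|---|---|---|---|
| I | $\mathbf L_a=\mathbf{K4}$, $s$ arbitrary | $sasaa$ | $saasa$ | $sasa$ |
| II | $a$ reflexive, $s$ not transitive | $sas$ | $ssa$ | $sasa$ |
| III | $s,a,b$ reflexive | $sa$ | $sb$ | $sab$ |

Indeed, a branching fusion has at least two components, not all **K**. If case I fails, then no component is **K4**, so some modality $a$ is reflexive. If case II also fails, then all other modalities are preorders. Using one of them in the role of $a$, we see that $a$ is a preorder too. A branching fusion of preorders has at least three components, so case III holds.

Fix an applicable row, and extend $c$ to strings over $\{0,1,*\}$ by concatenation. We use the following facts, which can be read off the table.

- The three words $c(0),c(1),c(*)$ begin with $s$ and contain $s$ equally often.
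- The words $c(0)$ and $c(1)$ are distinct, and have the same length and weight.
- For every binary string $\xi$, the word $c(\xi)$ is reduced. Hence its weight depends only on $|\xi|$.

A binary string $\xi$ *matches* a pattern $\pi\in\{0,1,*\}^{|\xi|}$ if they agree at every position where $\pi$ is not $*$.

**Lemma 3.2.** *Let $\xi\in\{0,1\}^k$ and $\pi\in\{0,1,*\}^k$. Then $c(\xi)\sqsubseteq c(\pi)$ if and only if $\xi$ matches $\pi$.*

*Proof.* In each row, $c(0)\sqsubseteq c(*)$ and $c(1)\sqsubseteq c(*)$, which proves one direction.

For the other, fix a replacement that turns $c(\pi)$ into $c(\xi)$. No occurrence of $s$ is replaced by $s^j$ with $j\ge2$: in case II the modality $s$ is not transitive, and in the other cases $c(\xi)$ has no factor $ss$. Both words contain $s$ equally often, so each $s$ is replaced by exactly one $s$. It follows that the $i$-th block of $c(\pi)$ is turned into the $i$-th block of $c(\xi)$, that is, $c(\xi_i)\sqsubseteq c(\pi_i)$ for each $i$. By Lemma 3.1, $c(0)$ and $c(1)$ are incomparable. Hence $\pi_i$ is $\xi_i$ or $*$. ∎

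We now define the problem to be reduced. A *rewriting system* of length $\ell$ consists of two strings $\gamma_0,\gamma_1\in\{0,1\}^\ell$ and a set $\Delta$ of triples $(\pi,\alpha,\beta)$. In each triple, $\alpha$ and $\beta$ are non-empty binary strings of equal length, and $\pi$ is a pattern of length $\ell-|\alpha|$. The triple rewrites $\xi\alpha$ into $\xi\beta$ whenever $\xi$ matches $\pi$. Such a system behaves like a bounded pushdown machine that can inspect its stack. That stack inspection makes pushdown reachability hard is known [EKS03], and we prove the version that we need.

**Lemma 3.3.** *Deciding whether $\gamma_1$ is reachable from $\gamma_0$ in a rewriting system is PSpace-hard.*

*Proof.* Consider a quantified Boolean formula $Q_1x_1\cdots Q_nx_n(D_1\wedge\dots\wedge D_m)$, where $n,m\ge1$ and each $D_j$ is a disjunction of literals. Call a binary string $\xi$ of length at most $n$ *true* if assigning it to the first $|\xi|$ variables, and dropping their quantifiers, leaves a true formula. A *configuration* is a pair $(\xi,j)$ with $|\xi|\le n$ and $0\le j\le m$. For $|\xi|<n$ and $Q=Q_{|\xi|+1}$, we allow the following moves:

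- $(\xi,0)\to(\xi0,0)$ and $(\xi1,m)\to(\xi,m)$;
- $(\xi,0)\to(\xi1,0)$ and $(\xi0,m)\to(\xi,m)$, if $Q=\exists$;
- $(\xi0,m)\to(\xi1,0)$, if $Q=\forall$.

For $|\xi|=n$, we allow $(\xi,j-1)\to(\xi,j)$ if $\xi$ satisfies a literal of $D_j$.

If $\xi$ is true, then $(\xi,m)$ is reachable from $(\xi,0)$, by downward induction on $|\xi|$. Conversely, the conjunction of the following properties of $(\xi,j)$ holds for $(\varepsilon,0)$ and is preserved by every move:

1. if $\zeta1$ is a prefix of $\xi$ and $Q_{|\zeta|+1}=\forall$, then $\zeta0$ is true;
2. if $|\xi|=n$, then $\xi$ satisfies $D_1,\dots,D_j$;
3. if $j=m$, then $\xi$ is true.

Thus $(\varepsilon,m)$ is reachable from $(\varepsilon,0)$ if and only if the formula is true.

Encode $(\xi,j)$ as $\xi\,0^{n-|\xi|}\langle|\xi|,j\rangle$, where $\langle\cdot,\cdot\rangle$ is a binary code of fixed length. For each value of $|\xi|<n$, each move in the list is described by one triple with pattern $*^{|\xi|}$. The moves that test $D_j$ are described by one triple for each literal of $D_j$, with a pattern of length $n$ that fixes one bit. This gives a rewriting system of polynomial size whose steps on encoded configurations are exactly the moves. ∎

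**Theorem 3.4.** *In every branching fusion, satisfiability of local core box formulas with one propositional letter is PSpace-hard.*

*Proof.* Given a rewriting system, let
$$\varphi=\Box_{c(\gamma_0)}p\ \wedge\ \neg\Box_{c(\gamma_1)}p\ \wedge\bigwedge_{(\pi,\alpha,\beta)\in\Delta}\Box_{c(\pi)}\bigl(\Box_{c(\alpha)}p\to\Box_{c(\beta)}p\bigr).$$
By Lemma 3.3 and the closure of PSpace under complement, it suffices to show that $\varphi$ is satisfiable if and only if $\gamma_1$ is not reachable from $\gamma_0$.

Suppose that $\varphi$ holds at $w_0$. If $(\pi,\alpha,\beta)\in\Delta$ and $\xi$ matches $\pi$, then $R_{c(\xi)}\subseteq R_{c(\pi)}$, and therefore
$$w_0\Vdash\Box_{c(\xi\alpha)}p\to\Box_{c(\xi\beta)}p.\tag{1}$$
So $\Box_{c(\gamma)}p$ holds at $w_0$ for every reachable $\gamma$, and $\gamma_1$ is not reachable.

Conversely, let $G$ be the set of strings reachable from $\gamma_0$, and suppose that $\gamma_1\notin G$. Let $\omega=\mathrm{wt}(c(\gamma_0))$, and define
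$$P=\{u\in A^*:\ \mathrm{wt}(u)<\omega\ \text{ or }\ \overline u\in c(G)\},\qquad t(u)=\{\top\}\cup\{\Box_vp\in\Lambda: uv\in P\}.$$
We claim that $t$ is a labelling. Conditions (L1) and (L4) are immediate. By Lemma 3.1, $P$ is downward closed under $\sqsubseteq$, which gives (L2). We have $c(\gamma_0)\in P$ and $c(\gamma_1)\notin P$, so (L3) holds for the first two clauses.

It remains to take $(\pi,\alpha,\beta)\in\Delta$ and $u\sqsubseteq c(\pi)$ with $u\,c(\alpha)\in P$, and to show that $u\,c(\beta)\in P$. If $s$ is a preorder and $\overline u$ ends in $s$, let $x$ be $\overline u$ without its last letter. Otherwise, let $x=\overline u$. In both cases $x\sqsubseteq u$. Since $c(\alpha)$ and $c(\beta)$ are reduced and begin with $s$,
$$\overline{u\,c(\alpha)}=x\,c(\alpha)\qquad\text{and}\qquad\overline{u\,c(\beta)}=x\,c(\beta).$$
These two words have the same weight, and we are done if it is below $\omega$.

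Otherwise, $x\,c(\alpha)=c(\gamma)$ for some $\gamma\in G$. As $c(0)$ and $c(1)$ are distinct words of equal length, we have $\gamma=\xi\alpha$ and $x=c(\xi)$ for some $\xi$ of length $|\pi|$. Now $c(\xi)\sqsubseteq u\sqsubseteq c(\pi)$, so $\xi$ matches $\pi$ by Lemma 3.2. Hence $\xi\beta\in G$, and $u\,c(\beta)\in P$. By Lemma 2.1, $\varphi$ is satisfiable. ∎

The same construction rules out models of polynomial size.

**Corollary 3.5.** *In every branching fusion and for every $n\ge1$, there is a satisfiable local core box formula with one letter and length $O(n^2)$, all of whose models have at least $2^n$ worlds.*

*Proof.* We use strings $\xi\zeta\langle k\rangle$, where $\xi,\zeta\in\{0,1\}^n$ and $\langle k\rangle$ is a counter of fixed length that every step increments. Let $\gamma_0=0^{2n}\langle0\rangle$ and $\gamma_1=0^{2n}\langle5n+1\rangle$. The steps are as follows.

- The first $2n$ steps write arbitrary bits from left to right.
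- The next step requires $\xi_i\ne\zeta_i$ for some $i$.
- The $i$-th of the following $n$ steps requires $\xi_i=\zeta_i$.
- The last $2n$ steps reset the bits to $0$ from right to left.

This takes $O(n)$ triples of length $O(n)$. The string $\gamma_1$ is not reachable, so the formula of Theorem 3.4 is satisfiable.

Suppose that it holds at $w_0$, and put $\tau=\langle2n+1\rangle$. If $\xi\ne\zeta$, then $\xi\zeta\tau$ is reachable, so $\Box_{c(\xi\zeta\tau)}p$ holds at $w_0$ by (1). On the other hand, $\gamma_1$ is reachable from $\xi\xi\tau$, so $\Box_{c(\xi\xi\tau)}p$ fails at $w_0$. Choose $w_\xi\in R_{c(\xi)}(w_0)$ at which $\Box_{c(\xi\tau)}p$ fails. Then $\Box_{c(\zeta\tau)}p$ holds at $w_\xi$ exactly when $\zeta\ne\xi$, so the worlds $w_\xi$ are pairwise distinct. ∎

For the next two bounds, we express conjunction through the absence of successors. Meier and Schneider [MS13] eliminate conjunctions in a similar way, with a fresh role and both quantifiers. Our variant uses only boxes.

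**Theorem 3.6.** *For $n\ge2$, satisfiability of local core box formulas in $\mathbf K_n$ is P-hard.*

*Proof.* Propositional Horn satisfiability is P-hard when each rule is core or has the form $p\wedge q\to r$. Let $a,b$ be distinct modalities and let $e,f,g$ be fresh letters. Replace the $j$-th rule of the latter form by
$$p\to\Box_ve,\qquad q\to\Box_vf,\qquad\Box_vg\to r,\tag{2}$$
together with $\Box_v(e\wedge f\to\bot)$, where $v=a^jb$. These clauses imply the original rule: if $p$ and $q$ hold, then there is no $R_v$-successor, so $\Box_vg$ and $r$ hold.

Conversely, put a satisfying assignment at the first world of an $a$-path $w_0,w_1,\ldots$. Add a world $w_e$ satisfying only $e$ and a world $w_f$ satisfying only $f$. If the head $r$ of the $j$-th rule is true, give $w_j$ no $b$-successor. Otherwise, give it the single $b$-successor $w_e$ if $q$ is false, and $w_f$ if $q$ is true, in which case $p$ is false. All the new clauses then hold at $w_0$. ∎

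The following is the hardness of subsumption in $\mathcal{FL}_0$ with general TBoxes, in modal notation and after sub-formulas have been named by fresh letters.

**Theorem 3.7** ([BBL05, Hof05]). *The following problem is ExpTime-hard. The input consists of a number $m$ of modalities, two letters $p_0,q_0$, and a set $\Gamma$ of rules, each of the form $\lambda\to\lambda'$ for positive literals or $p\wedge q\to r$ for letters. The question is whether $p_0\wedge\neg q_0\wedge\bigwedge_{C\in\Gamma}[U]C$ is satisfiable in $\mathbf K_m$.*

**Theorem 3.8.** *If $\mathbf L$ has at least two modalities, not all reflexive, then satisfiability of core box formulas with global clauses is ExpTime-hard.*

*Proof.* Take an instance of Theorem 3.7, and call its letters *old*. Replace each rule $p\wedge q\to r$ by the three global rules (2), where $v$ is now a fresh modality for each rule, and add $[U](e\wedge f\to\bot)$. The resulting core formula $\psi$ implies the original one.

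Conversely, take a model of the original formula, with $e,f,g$ false everywhere. Add two worlds $w_e,w_f$ without successors, satisfying all old letters and, respectively, $e$ and $f$. For each rule $p\wedge q\to r$ and each world at which $r$ fails, add a $v$-edge to $w_e$ if $q$ fails, and to $w_f$ otherwise. This gives a model of $\psi$.

Now number the modalities of $\psi$ as $1,\dots,N-1$. Let $a\in A$ be non-reflexive, let $b\in A$ be different from $a$, and put
$$d_i=b\,a^N\,b\,a^i\,b\,a^{N-i}\,b.$$
Let $\psi'$ result from $\psi$ by replacing each $\Box_i$ with $\Box_{d_i}$. A model of $\psi'$ yields a model of $\psi$ with relations $R_{d_i}$.

For the converse, take a model of $\psi$ with worlds $W$ and relations $S_i$. Replace every edge $wS_iw'$ by a path from $w$ to $w'$ with fresh inner nodes, whose edges spell $a^Nba^iba^{N-i}b$. Let $R_a$ be the transitive closure of the $a$-edges, let $R_b$ be the least equivalence containing the $b$-edges, and let all other relations be the identity. This is a frame for $\mathbf L$.

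Each new path has three *segments* of $a$-edges, and every directed path of $a$-edges lies in one segment. The $R_b$-class $[w]$ of $w\in W$ consists of $w$ and the last inner nodes of the paths entering it. Every other class is a singleton, or consists of the end of a segment and the start of the next. We claim that
$$xR_{d_i}y\iff x\in[w]\text{ and }y\in[w']\text{ for some edge }wS_iw'.$$
The implication from right to left is clear. For the other one, suppose that
$$x\,R_b\,x_1\,R_a^N\,x_2\,R_b\,x_3\,R_a^i\,x_4\,R_b\,x_5\,R_a^{N-i}\,x_6\,R_b\,y.$$
Only first segments have length at least $N$. Hence $x_1$ is a world $w\in W$, and $x_2$ ends the first segment of the path of some edge $wS_jw'$. The node $x_3$ has an outgoing $a$-edge, so it starts the second segment, and $i\le j$. We cannot have $x_5=x_4$, since that segment is shorter than $N$. So $x_5$ starts the third segment, and $N-i\le N-j$. Therefore $i=j$ and $x_6\in[w']$, which proves the claim.

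Give the nodes of $[w]$ the valuation of $w$. At all remaining nodes, make the old letters true and $e,f,g$ false. By the claim, a translated literal holds at a node of $[w]$ if and only if the original holds at $w$. The remaining nodes have no $R_{d_i}$-successors, so they satisfy every head other than $\bot$, and they falsify $e\wedge f$. Thus $\psi'$ is satisfiable. ∎

Our last lower bound is the usual simulation of a machine by temporal Horn clauses, as in [CL93].

**Lemma 3.9.** *In **K**, satisfiability of Horn box formulas with global clauses is PSpace-hard.*

*Proof.* Write the configurations of a deterministic polynomial-space machine as strings, so that the next symbol at each position is a function $\delta$ of the current symbols at that position and its neighbours. Halting configurations repeat. Let $p_{i,\sigma}$ say that position $i$ holds $\sigma$. Assert the letters of the initial configuration locally, and add the global rules
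$$p_{i-1,\rho}\wedge p_{i,\sigma}\wedge p_{i+1,\tau}\to\Box p_{i,\delta(\rho,\sigma,\tau)},$$
omitting the missing neighbour at either end. Add also $[U]\neg\Box g$, and $[U]\neg p_{i,\sigma}$ for each $i$ and each $\sigma$ that contains the rejecting state.

In any model every world has a successor, and the worlds reached in $k$ steps satisfy the letters of the $k$-th configuration. So the formula is unsatisfiable if the machine rejects. Otherwise, the run itself, with $g$ false everywhere, is a model. ∎

## 4. Upper Bounds

In this section, we show that all the above bounds are tight. We begin with two bounds that hold for every fusion, and then improve them where Table 1 requires it.

**Lemma 4.1.** *In every fusion, satisfiability is in PSpace for local Horn box formulas, and in ExpTime for arbitrary ones.*

*Proof.* The description logic $\mathcal{SI}$ contains $\mathcal{ALC}$ with transitive roles. Its concept satisfiability problem is in PSpace with acyclic TBoxes [BHP08], and in ExpTime with general TBoxes [Tob01].

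By Corollary 2.2, we may assume that no component is **S5**. Treat each modality as a role, declared transitive if the modality is. Name each sub-formula $\psi$ without $[U]$ by an acyclic definition of a concept $X_\psi$. Here $X_{\Box_a\psi}$ is defined as $X_\psi\sqcap\forall a.X_\psi$ if $a$ is reflexive, and as $\forall a.X_\psi$ otherwise. A global clause $[U]C$ becomes an axiom saying that every element is in $X_C$. Every model of the formula gives a model of this translation. Conversely, taking the reflexive closures of the roles of reflexive modalities gives a model of the formula. ∎

**Lemma 4.2.** *In $\mathbf K_n$, satisfiability of local Horn box formulas is in P.*

*Proof.* Let $\theta$ range over $\top$, $\bot$, and the letters of $\varphi$. Let $Q$ be the set of initial segments of the words $uv$ such that $u$ is the prefix of a clause and $\Box_v\theta\in\Lambda$ for some $\theta$. We form a propositional Horn formula $\Phi$ of polynomial size, with variables $x_{\theta,w}$ for $w\in Q$. It contains $\neg x_{\bot,\varepsilon}$, every $x_{\top,w}$, and every implication $x_{\bot,w}\to x_{\theta,ww'}$ with $ww'\in Q$. For each clause $\Box_u(\bigwedge_i\Box_{v_i}\theta_i\to\Box_{v_0}\theta_0)$, it also contains $\bigwedge_ix_{\theta_i,uv_i}\to x_{\theta_0,uv_0}$.

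If $\varphi$ holds at a world, the truth values of the formulas $\Box_w\theta$ at that world satisfy $\Phi$. Conversely, given a solution, take as worlds the words $w\in Q$ with $x_{\bot,w}$ false. This set contains $\varepsilon$ and is closed under initial segments. Let $R_a$ relate $w$ to $wa$ when both are worlds, and give $p$ the value $x_{p,w}$ at $w$. For a world $u$ and $uv\in Q$, the value of $\Box_v\theta$ at $u$ is then $x_{\theta,uv}$. A clause whose prefix is not a world holds vacuously, so $\varphi$ holds at $\varepsilon$. ∎

To deal with global clauses, we use a normal form. Given $\varphi$, add a fresh letter $z$ as a conjunct. Replace each local clause $\Box_v(B\to\lambda)$ of $\varphi$ by $[U](z\to\Box_vz')$ and $[U](z'\wedge B\to\lambda)$, with a fresh $z'$ for each clause. The result has the shape
$$\varphi^\circ=z\wedge\bigwedge_{C\in\Gamma}[U]C,$$
and it implies $\varphi$. If $\varphi$ holds at $w_0$, then we satisfy $\varphi^\circ$ by making $z$ true exactly at $w_0$ and each $z'$ true exactly on $R_v(w_0)$. Moreover, every labelling for $\varphi^\circ$ restricts to a labelling for $\varphi$, because $z'\in t(v)\subseteq t(u)$ whenever $u\sqsubseteq v$.

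**Theorem 4.3.** *If $\mathbf L=\mathbf K$, or if all modalities of $\mathbf L$ are reflexive, then satisfiability of Horn box formulas with global clauses is in PSpace.*

*Proof.* We work with $\varphi^\circ$. For **K**, a labelling is an infinite sequence of subsets of $\Lambda$, subject to a condition on its first member and a fixed condition on consecutive members. It exists if and only if such a sequence of length $2^{|\Lambda|}+1$ exists. This sequence can be guessed one member at a time, in polynomial space.

Suppose now that all modalities are reflexive. By recursion on $|X|$, call $X\subseteq\Lambda$ *good* if $\top\in X$, $\bot\notin X$, $X$ is closed under $\Gamma$, and for each $a\in A$ there is a *witness* $Y\subseteq X$ such that:

1. for each $\Box_a\lambda\in\Lambda$, we have $\Box_a\lambda\in X$ if and only if $\lambda\in Y$;
2. if $a$ is transitive, then $X$ and $Y$ contain the same literals of the form $\Box_a\lambda$;
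3. either $Y=X$, or $Y$ is a good proper subset of $X$.

The recursion has depth at most $|\Lambda|$, so goodness can be decided in polynomial space. We claim that $\varphi^\circ$ is satisfiable if and only if some good set contains $z$.

Let $t$ be a labelling. By (L2), $t(ua)\subseteq t(u)\subseteq t(\varepsilon)$, so no label contains $\bot$. Every $t(u)$ is then good, by induction on its size, with witnesses $t(ua)$. Condition 2 holds because $t(uaa)=t(ua)$ for a preorder $a$.

Conversely, take the good sets as worlds, and make $p$ true at $X$ when $p\in X$. By condition 1, a good set that contains $\Box_a\lambda$ also contains $\lambda$. If $\mathbf L_a=\mathbf T$, let $XR_aY$ mean that $\lambda\in Y$ whenever $\Box_a\lambda\in X$. This relation is reflexive. If $a$ is a preorder, let $XR_aY$ mean that $X$ and $Y$ contain the same literals $\Box_a\lambda$. This relation is an equivalence.

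In both cases, if $\Box_a\lambda\in X$, then every $R_a$-successor of $X$ contains $\lambda$. If $\Box_a\lambda\in\Lambda\setminus X$, then the witness for $a$ is a successor that does not contain $\lambda$. By induction, a literal holds at $X$ if and only if it belongs to $X$. Hence $\varphi^\circ$ holds at every good set that contains $z$. ∎

Call the logics in the first row of Table 1 *narrow*. Their labellings can be made constant after linearly many steps.

**Lemma 4.4.** *Let $\mathbf L$ be narrow, let $\varphi$ be a satisfiable Horn box formula, and let $N=2|\Lambda(\varphi^\circ)|+1$. Then $\varphi$ has a labelling that is constant on the words $u$ with $|\overline u|\ge N$.*

*Proof.* It suffices to find such a labelling for $\varphi^\circ$. Let $t$ be any labelling for $\varphi^\circ$, and put $h=|\Lambda(\varphi^\circ)|$.

In **K4**, we have $t(a)\subseteq t(a^2)\subseteq\cdots$. So $t(a^k)=t(a^{k+1})$ for some $k$ with $1\le k\le h$, and $t'(a^i)=t(a^{\min(i,k)})$ is the required labelling.

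In the other cases all modalities are reflexive. Let $y=a$ if $A=\{a\}$, and $y=ab$ if $A=\{a,b\}$. Since $t(\varepsilon)\supseteq t(y)\supseteq t(y^2)\supseteq\cdots$, there is $k\le h$ with $t(y^k)=t(y^{k+1})$. Call this set $X$. For each $d\in A$ we have $y^k\sqsubseteq y^kd\sqsubseteq y^{k+1}$, so $t(y^kd)=X$. Hence a literal $\Box_d\lambda\in\Lambda$ belongs to $X$ if and only if $\lambda$ does. It follows that $t'(u)=t(u)\cup X$ satisfies (L1) and (L2).

A reduced word is a power of $a$ if $|A|=1$, and it alternates between $a$ and $b$ if $|A|=2$. Therefore $u\sqsubseteq y^{k+1}$ when $|\overline u|\le k|y|$, and $y^k\sqsubseteq u$ otherwise. In the first case $t'(u)=t(u)$, and in the second $t'(u)=X$. Thus $t'$ also satisfies (L3) and (L4), and it is constant where required. ∎

**Theorem 4.5.** *In a narrow logic, satisfiability is in P for Horn box formulas and in NLogSpace for core box formulas, even with global clauses.*

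*Proof.* Take $N$ as in Lemma 4.4. Let $\hat u$ be $\overline u$ if $|\overline u|<N$, and $\infty$ otherwise. This takes $O(N)$ values, and $\varphi$ is satisfiable if and only if it has a labelling in which $t(u)$ depends only on $\hat u$. Introduce a variable $x_{\lambda,\hat u}$ for the statement $\lambda\in t(u)$. Conditions (L1)–(L4) for $\varphi$ then become a set $\Phi$ of propositional Horn clauses.

In the reflexive cases, $u\sqsubseteq v$ holds if and only if $\overline u=\overline v$ or $|\overline u|<|\overline v|$. In **K4**, $a^i\sqsubseteq a^j$ holds if and only if $i=j$ or $i>j\ge1$. Since $N$ exceeds the length of every prefix in $\varphi$, all clauses of $\Phi$ already arise from reduced words of length at most $N$. Hence $\Phi$ can be produced in logarithmic space, which proves the first claim.

If $\varphi$ is core, then each clause of $\Phi$ has at most two variables other than the $x_{\bot,\hat u}$. In the reflexive cases, the variables $x_{\bot,\hat u}$ must all be false. In **K4**, (L4) shows that they are determined by the least $i\le N$ with $\bot\in t(a^i)$, if there is one, and we can guess this value. What remains is an instance of 2SAT, which is in NLogSpace [Pap94]. ∎

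One case is left. Its proof uses the standard cutting argument for one-counter automata.

**Lemma 4.6.** *In **K**, satisfiability of core box formulas with global clauses is in NLogSpace.*

*Proof.* Write $t(i)$ for $t(a^i)$, and say that a rule is *in force* at $i$ if (L3) applies it to $t(i)$. Let $n$ exceed the length of every prefix in $\varphi$, and put $N=n+4|\Lambda|^2$. Let $\Phi$ consist of the instances of (L1), (L3), and (L4) that mention only $t(0),\dots,t(N)$. Condition (L2) is trivial in **K**. As in Theorem 4.5, $\Phi$ can be tested in NLogSpace, and it is satisfiable if $\varphi$ is.

Conversely, take a solution of $\Phi$. If one of its labels contains $\bot$, then $t(N)=\Lambda$, and setting $t(i)=\Lambda$ for $i>N$ gives a labelling. Assume, therefore, that none does. Consider the graph on $(\Lambda\setminus\{\bot\})\times\mathbb N$ with edges
$$(\top,i)\to(\top,i+1),\qquad(\Box\lambda,i)\leftrightarrow(\lambda,i+1),\qquad(\lambda,i)\to(\lambda',i),$$
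where an edge of the last kind is present when $\lambda\to\lambda'$ is in force at $i$. Here and below, short bodies are padded with $\top$. The pairs reachable from $(\top,0)$ form a labelling unless there is a *conflict*: a path to $(\lambda,i)$ and a path to $(\lambda',i)$ such that $\lambda\wedge\lambda'\to\bot$ is in force at $i$.

Follow the first path of a conflict forwards and the second one backwards. In this way, conflicts correspond to the accepting runs, from height $0$ to height $0$, of a one-counter automaton whose states consist of a literal and a direction. It has at most $2|\Lambda|$ states, and its transitions do not depend on the height from $n$ upwards.

Suppose that a shortest accepting run is above $N$ at some moment. For each $k$ with $n\le k\le N$, record the states at the last visit to $k$ before that moment and at the first visit after it. Two heights $k<k'$ have the same record. Delete the ascent from $k$ to $k'$ and the descent from $k'$ to $k$ between these visits, and lower the middle part by $k'-k$. The result is a shorter accepting run, which is impossible.

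So, if there is a conflict, there is one within heights $0,\dots,N$. It would force $\bot$ into our solution of $\Phi$. Hence there is no conflict, and $\varphi$ has a labelling. ∎

We can now collect the results.

**Theorem 4.7.** *For every fusion of finitely many logics among **K**, **T**, **K4**, **S4**, and **S5**, the four satisfiability problems of Table 1 are complete for the classes shown there.*

*Proof.* Every core entry is NLogSpace-hard and every Horn entry is P-hard, because this is so in propositional logic (see [BMS18]). With this, the first row follows from Theorem 4.5. The second follows from Lemmas 3.9, 4.2, and 4.6 and Theorem 4.3. The third follows from Theorems 3.6 and 3.8 and Lemmas 4.1 and 4.2. The fourth follows from Theorems 3.4 and 4.3, and the fifth from Theorems 3.4 and 3.8 and Lemma 4.1. ∎

## 5. Conclusions

We have classified the Horn box and core box fragments of all fusions of **K**, **T**, **K4**, **S4**, and **S5**. For local formulas with several modalities, the polynomial bound of [BMS18] extends to $\mathbf K_n$ and to the fusions of two preorders. In every other case, binary clauses over one letter are already PSpace-hard. For the four logics of [BMS18], global clauses preserve the polynomial bound in **T**, **K4**, and **S4**, while they make the Horn box fragment of **K** PSpace-complete.

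Our proofs rest on the preorder that the axioms induce on words. It would be interesting to obtain a similar classification in the presence of interaction axioms such as $\Box_ap\to\Box_bp$, which also induce such a preorder. Symmetric components without reflexivity seem to need a different method, because $\Box\Box p$ then implies the disjunction $p\vee\Box\bot$ without implying either disjunct.
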